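# A Short Proof of Preference Recoverability from Inconsistent Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Ugarte (2023): a preference that contradicts the fewest directly revealed comparisons is a consistent estimator of the agent's preference. The proof divides open sets into boxes and applies the law of large numbers to one box at a time. It needs no uniform law, no continuity of the objective function, and no utility representation, and it yields almost sure convergence. We take the set of candidate preferences to be closed. The original proof also uses this property, but deduces it from a Lipschitz condition. Two examples show that this deduction fails and that the theorem is false without closedness. With closedness, the Lipschitz condition can be dropped.

# 1 Introduction

Since Afriat (1967), economists have had an exact test of whether finitely many choices from budget sets maximize a preference. An agent who makes mistakes may fail the test, and yet her choices still carry information about what she prefers. Ugarte (2023) extracts this information by selecting, from a set of candidates, a preference that contradicts as few directly revealed strict comparisons as possible. His main result, Theorem 2, says that the selected preference converges in probability to the true one when correct comparisons are more likely than incorrect ones.

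The original proof goes through the theory of extremum estimators. Four lemmas establish continuity of the sample objective, its pointwise convergence, uniqueness of the population optimum, and continuity of the population objective. A variant of Jennrich's (1969) uniform law of large numbers, which must cover dependent pairs and is not written out, then allows an appeal to Theorem 2.1 of Newey and McFadden (1994).

We replace this route with one elementary fact, used twice: up to a null set, an open set of pairs of bundles is a disjoint union of small boxes. Take a limit of estimated preferences. A box on which the limit has a strict ranking is eventually ranked in the same way by the estimates. Adding over boxes, the limit makes no more mistakes in the population than the true preference. Now take the pairs that the limit and the true preference rank in opposite ways. On every box of such pairs, the limit makes strictly more mistakes. Hence there are no such boxes, and the two preferences coincide. Appendix A contains the whole argument. Apart from basic probability, it uses only the compactness of the space of closed sets.

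One hypothesis requires care. Ugarte's proof needs the candidate set to be compact or, equivalently, closed. His Theorem 1 asserts that this follows from a uniform Lipschitz condition. We show that it does not, and that his Theorem 2 is false if read without closedness. We therefore state closedness as a hypothesis. In every other respect our assumptions are the same as his or weaker, and our conclusion is stronger.

### 1.1 Related Literature

The recovery of preferences from error-free demand goes back to Mas-Colell (1977, 1978). For choices with mistakes, Apesteguia and Ballester (2015) treat finitely many alternatives, and Chambers et al. (2021) treat independent binary choice problems. The model and estimator studied here are due to Ugarte (2023), and we know of no proof of his theorem other than his own.

Chambers et al. (2021) is the closest predecessor of that proof, and it also relies on extremum-estimator theory. We keep one step from these two papers: when comparing the mistakes of two preferences, we cancel the pairs on which they agree (see Lemma 6 in Ugarte, 2023). Our last step is the usual local strictness argument (Border & Segal, 1994; Chambers et al., 2021, Lemma 1). Chambers et al. also assume a closed candidate set, warn of overfitting without it, and give an example in which recovery fails at the endpoint of an interval. Our examples show that both problems survive the Lipschitz condition.

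The idea that consistency needs only a one-sided bound is due to Wald (1949). Hess (1996) and Royset and Wets (2020) develop it through epi-convergence. We use this idea but none of their theorems, since the bound follows here from the definition of closed convergence, as in the proof of the portmanteau theorem. Dividing open sets into dyadic cubes is a textbook device (Stein & Shakarchi, 2005, Chapter 1). Our contribution is to show that this device alone handles both sampling error and identification.

Section 2 sets out the model, and Section 3 states the consistency theorem. Section 4, which the proof does not use, examines closedness and the Lipschitz condition. Section 5 concludes. Proofs are in the appendices.

# 2 Setup

### 2.1 Choice Environment

The consumption space is $X=\mathbb R^K_+$, and open sets are open relative to it. Everything in Sections 2 and 3 also applies to $X=\mathbb R^K_{++}$. We write $x\gg y$ if $x_k>y_k$ for all $k$, and $\mathbf 1=(1,\dots,1)$.

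An observation $(g,x)$ consists of a budget set $\{z:g(z)\le1\}$ and a choice $x\in X$ with $g(x)=1$. The first $N$ observations form the data set $\mathcal D^N=(g^i,x^i)_{i\le N}$. Bundles are objectively compared by a preorder $\trianglerighteq$ that contains $\ge$ and whose strict part $\rhd$ contains the strict part of $\ge$.

**Definition 1.** We write $x^i\succsim^D x^j$ if some $z$ with $g^i(z)=1$ satisfies $z\trianglerighteq x^j$. We write $x^i\succ^D x^j$ if some such $z$ satisfies $z\rhd x^j$.

Only two features of these directly revealed preferences matter below. They are determined by observations $i$ and $j$, and the strict relation implies the weak one. We do not need the regularity conditions on budgets and on $\trianglerighteq$ in Ugarte's Assumptions 1 and 2.

### 2.2 Preferences

A preference $\succsim$ is a complete and transitive relation, viewed as a subset of $X\times X$. It is *continuous* if this subset is closed, and *monotone* if $x\gg y$ implies $x\succ y$. We also use the sets
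$$
{\precsim}=\{(x,y):y\succsim x\},\qquad {\prec}=\{(x,y):y\succ x\}.
$$
The second is the complement of $\succsim$. The agent's preference is $\succsim^\star$.

**Assumption 1.** The candidate set $\mathcal P$ consists of continuous, monotone preferences and contains $\succsim^\star$.

Ugarte's Assumption 3 asks for more. His candidates are $\trianglerighteq$-*monotone*, meaning that $\succsim$ contains $\trianglerighteq$ and $\succ$ contains $\rhd$. They are also uniformly Lipschitzian, a property defined in Section 4.

A sequence of closed sets $R^n\subset X\times X$ converges to a closed set $R$ in the *closed convergence topology* if

- **(C1)** every point of $R$ is the limit of a sequence of points of $R^n$; and
- **(C2)** every compact set disjoint from $R$ is disjoint from $R^n$ for all large $n$.

With this topology, the closed subsets of $X\times X$ form a compact metrizable space (Hildenbrand, 1974, Section B.II, Theorem 2). We call $\mathcal P$ *closed* if it is closed in that space, which is the same as being compact.

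### 2.3 Data Generating Process

Observations are independent draws from a distribution $\mu$. Probabilities concerning two independent observations $(g,x)$ and $(f,y)$ are denoted by $\mu^2$. The events $x\succ^D y$ and $x\succsim^D y$ are understood to be measurable. The next two conditions are Ugarte's Assumptions 4 and 5.

**Assumption 2.** For all nonempty open $A,B\subset X$ with $A\times B\subset{\succ^\star}$,
$$
\mu^2(x\in A,\ y\in B,\ x\succ^D y)>\mu^2(x\in A,\ y\in B,\ y\succsim^D x).
$$

**Assumption 3.** Every ${\succsim}\in\mathcal P$ satisfies $\mu^2(x\ne y,\ x\sim y)=0$.

*Remark 1.* An indifference set of a continuous, monotone preference meets each line parallel to $\mathbf 1$ at most once, so it has Lebesgue measure zero. Assumption 3 is therefore automatic when choices have a density.

# 3 Consistency of the Estimator

The share of revealed strict comparisons that $\succsim$ treats as mistakes is
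$$
d(\mathcal D^N,\succsim)=\frac{\#\{(i,j):x^i\succ^D x^j,\ x^j\succsim x^i\}}{\#\{(i,j):x^i\succ^D x^j\}},
$$
with $0/0=0$. Ugarte's measure of rationality is the minimum of $d(\mathcal D^N,\cdot)$ over $\mathcal P$, and his theorem concerns the minimizers. These exist because $d(\mathcal D^N,\cdot)$ takes finitely many values. Every minimizer $\succsim^N$ satisfies
$$
d(\mathcal D^N,\succsim^N)\le d(\mathcal D^N,\succsim^\star).\tag{1}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. With probability one, every sequence ${\succsim^N}\in\mathcal P$ satisfying (1) has the following properties.*

1. *No element of $\mathcal P$ other than $\succsim^\star$ is the limit of a subsequence.*
2. *If $\mathcal P$ is closed, then ${\succsim^N}\to{\succsim^\star}$.*

*In particular, if $\mathcal P$ is closed, any measurable selection of minimizers satisfies ${\succsim^N}\xrightarrow{p}{\succsim^\star}$.*

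The proof is in Appendix A. The last statement is the conclusion of Ugarte's Theorem 2. Part 1 holds under his assumptions exactly as printed. It shows that consistency can fail only if the estimates accumulate outside $\mathcal P$.

# 4 Closedness and the Lipschitz Condition

Let $P^{\succsim}(y)=\{z:z\succsim y\}$, and let $\delta$ denote the Euclidean distance from a point to a set.[^1] For $r>0$, let $K_r=[(1+r)^{-1},1+r]^K$.

**Definition 2.** The set $\mathcal P$ is *uniformly Lipschitzian* if for each $r>0$ there are $H,\varepsilon>0$ such that
$$
\delta(x,P^{\succsim}(y))\le H\,\delta(x',P^{\succsim}(y))
$$
for all ${\succsim}\in\mathcal P$ and all $x,x',y\in K_r$ with $x\sim x'$ and $\|x-y\|<\varepsilon$.

The next result, proved in Appendix B, shows that this condition cannot take the place of closedness.

**Proposition 1.** *Let $X=\mathbb R^2_+$, let budgets be linear, and let $\trianglerighteq$ be $\ge$. Each of the following occurs in a model that satisfies Assumptions 1–3, with $\mathcal P$ a uniformly Lipschitzian set of $\ge$-monotone preferences.*

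1. *The agent makes no mistakes, and $\mathcal P$ contains all continuous, $\ge$-monotone preferences with given Lipschitz constants. Yet some selection of minimizers reverses her strict ranking of a fixed pair of bundles for every $N$.*
2. *Almost surely, for all large $N$, every minimizer reverses her strict ranking of a fixed pair of interior bundles.*

Both models satisfy Ugarte's Assumptions 1–5. By (C2), preferences that reverse a fixed strict ranking of $\succsim^\star$ stay outside a fixed neighborhood of $\succsim^\star$. Consistency therefore fails, and by Theorem 1 neither candidate set is compact.

On the open orthant, the Lipschitz condition does ensure that limits of candidates are preferences, although they need not be candidates. Ugarte approaches compactness through Mas-Colell's utility representation and the Arzelà–Ascoli theorem. Appendix C gives a direct argument.

**Proposition 2.** *Let $X=\mathbb R^K_{++}$, and let $\mathcal P$ be uniformly Lipschitzian and satisfy Assumption 1. Then its closure $\overline{\mathcal P}$ also satisfies Assumption 1.*

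In this setting, Theorem 1 can be applied to $\overline{\mathcal P}$. Under Assumption 2, minimizers over $\mathcal P$ then converge almost surely whenever Assumption 3 extends to $\overline{\mathcal P}$. By Remark 1, it does so if choices have a density.

[^1]: Ugarte calls $P^{\succsim}(y)$ the upper contour set, although his formula describes the lower one. We follow his words. The examples in Proposition 1 work under either reading.

# 5 Concluding Remarks

Consistency rests on two properties of boxes. Closed convergence eventually fixes how the estimates rank a box, and Assumption 2 makes it costly to rank a box incorrectly. The shape of the budget sets plays no role. In applications, the conditions to verify for the candidate set are that it contains its limits and that none of its members produces ties with positive probability.

# A Proof of Theorem 1

The first lemma is a special case of Hoeffding (1961). We include the standard argument.

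**Lemma 1.** *Fix an event concerning two observations. Its frequency among the $N(N-1)$ ordered pairs $i\ne j$ converges almost surely to its $\mu^2$-probability.*

*Proof.* Each pair shares an index with fewer than $4N$ pairs and is independent of each remaining pair. The frequency thus has variance $O(1/N)$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $N=m^2$. This extends to all $N$ because the number of occurrences is nondecreasing in $N$ and $(m+1)^2/m^2\to1$. ∎

For a Borel set $E\subset X\times X$, put $E^\top=\{(y,x):(x,y)\in E\}$ and
$$
\nu(E)=\mu^2\big(x\ne y,\ x\succ^D y,\ (x,y)\in E\big).
$$
Let $\nu_N(E)$ be the sample frequency of the same event. Both $\nu$ and $\nu_N$ are finite measures. Pairs with $x^i=x^j$ contribute equally to $d$ for all preferences, so (1) says that
$$
\nu_N(\precsim^N)\le\nu_N(\precsim^\star).\tag{2}
$$

Each coordinate of a random choice has at most countably many atoms. We can therefore fix $t\in\mathbb R$ such that $t+\mathbb Q$ contains none of them. Let $Z\subset X\times X$ be the set of pairs with some coordinate in $t+\mathbb Q$. Then $Z=Z^\top$, $\nu(Z)=0$, and $Z$ has empty interior.

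A *box* of level $m\in\mathbb N$ is a nonempty set of the form
$$
(X\times X)\cap\prod_{k=1}^{2K}\big(t+a_k2^{-m},\ t+(a_k+1)2^{-m}\big),\qquad a\in\mathbb Z^{2K}.
$$
There are countably many boxes. Each is a product $A\times B$ of open subsets of $X$, and its closure in $\mathbb R^{2K}$ is compact.

**Lemma 2.** *For every nonempty open $U\subset X\times X$ there is a nonempty family $\mathcal Q$ of disjoint boxes, with closures contained in $U$, such that*
$$
\nu(U)=\sum_{Q\in\mathcal Q}\nu(Q),\qquad \nu(U^\top)=\sum_{Q\in\mathcal Q}\nu(Q^\top).
$$

*Proof.* Each point of $U\setminus Z$ lies in exactly one box of each level. Select the first of these whose closure lies in $U$. If two selected boxes meet, one contains the other, so they are equal by the selection rule. The selected boxes cover the nonempty set $U\setminus Z$, and their transposes cover $U^\top\setminus Z$. ∎

*Proof of Theorem 1.* By Lemma 1, with probability one, $\nu_N(E)\to\nu(E)$ for $E={\precsim^\star}$ and for every box $E$. Fix such a sample and any sequence in $\mathcal P$ satisfying (1). Suppose that ${\succsim^N}\to{\succsim}\in\mathcal P$ along a subsequence. All limits below are taken along it.

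*Step 1: The limit makes no more mistakes than $\succsim^\star$.* Apply Lemma 2 to the open set $\prec$, and let $F$ be a finite union of the resulting boxes. The closure of $F$ is compact and disjoint from $\succsim$. By (C2), $F\subset{\prec^N}\subset{\precsim^N}$ for large $N$, so (2) gives
$$
\nu(F)=\lim\nu_N(F)\le\lim\nu_N(\precsim^\star)=\nu(\precsim^\star).
$$
Taking the supremum over $F$ yields
$$
\nu(\prec)\le\nu(\precsim^\star).\tag{3}
$$

*Step 2: No pair is ranked in opposite ways.* Consider the open set
$$
W=\{(x,y):x\succ^\star y,\ y\succ x\}.
$$
Subtract $\nu({\prec}\cap{\precsim^\star})$ from both sides of (3). The left side becomes $\nu(W)$. The right side becomes the measure of $\{(x,y):y\succsim^\star x,\ x\succsim y\}$. This set differs from $W^\top$ only by pairs tied under $\succsim$ or $\succsim^\star$, and these are $\nu$-null by Assumption 3. Hence
$$
\nu(W)\le\nu(W^\top).\tag{4}
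$$
On the other hand, every box $Q=A\times B\subset W$ satisfies
$$
\nu(Q)>\mu^2(x\in A,\ y\in B,\ y\succsim^D x)\ge\nu(Q^\top).
$$
The first inequality is Assumption 2. The second follows by interchanging the two observations, since $\succ^D$ implies $\succsim^D$. If $W$ were nonempty, summing over the boxes given by Lemma 2 would contradict (4). Thus $W=\emptyset$.

*Step 3: The two preferences are equal.* Suppose not. Then there are $x,y$ such that one of them ranks $x$ strictly above $y$, while the other ranks $y$ weakly above $x$. For small $s>0$, the first ranks $x$ strictly above $y+s\mathbf 1$, by continuity. The second ranks $y+s\mathbf 1$ strictly above $x$, by monotonicity. This contradicts $W=\emptyset$ and proves part 1.

If $\mathcal P$ is closed, it is compact. Every subsequence then has a further subsequence converging in $\mathcal P$, and by part 1 its limit is $\succsim^\star$. This proves part 2. Finally, almost sure convergence implies convergence in probability. ∎

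# B Proof of Proposition 1

One calculation verifies the Lipschitz condition in both models.

**Lemma 3.** *Let $u(x)=\phi(x_1)+x_2$, where $\phi$ is continuous and strictly increasing, and*
$$
|\phi(a)-\phi(b)|\le(2+1/a)|a-b|\qquad\text{for all }a>0,\ b\ge0.
$$
*The preference represented by $u$ satisfies Definition 2 with $H=4+r$ and $\varepsilon=1/(H(1+r))$.*

*Proof.* For $w\in K_r$ and $z\in X$ we have $|u(z)-u(w)|\le H\|z-w\|$. Take $x,x',y$ as in Definition 2. We may assume $x\notin P^{\succsim}(y)$. Put $c=u(y)-u(x)$. Since $|c|<H\varepsilon\le x_2$, the bundle $x+(0,c)$ lies in $X$, and it is indifferent to $y$. Also, every $z\in P^{\succsim}(y)$ has $|u(z)-u(x')|\ge|c|$. Therefore
$$
\delta(x,P^{\succsim}(y))\le|c|\le H\,\delta(x',P^{\succsim}(y)).\qquad∎
$$

*Proof of Proposition 1.* In both models, $\succsim^\star$ is represented by $u^\star(x)=2x_1+x_2$. We describe an observation by its choice $x$ and prices $p$, so that $g(z)=p\cdot z/(p\cdot x)$. A *regular* observation has $p=(2,1)$, with $x$ drawn from a fixed positive density on $\mathbb R^2_{++}$. Such an observation reveals $x\succ^D y$ exactly when $x\succ^\star y$, and $x\succsim^D y$ exactly when $x\succsim^\star y$.

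*Part 1.* Let all observations be regular. Let $\mathcal P$ consist of all continuous, $\ge$-monotone preferences with the constants of Lemma 3. In Assumption 2, the left side is positive and the right side is zero. Assumption 3 follows from Remark 1.

For $n\ge1$, define
$$
u_n(x)=u^\star(x)+\min\{nx_1,1\}.
$$
Since $|\min\{na,1\}-\min\{nb,1\}|\le|a-b|/a$, Lemma 3 shows that $u_n$ represents an element of $\mathcal P$. Given the data, take $n=\lceil1/\min_i x^i_1\rceil$. Then $u_n=u^\star+1$ at every observed choice, so this preference has $d=0$ and is a minimizer. But $u^\star$ ranks $(0,5/2)$ strictly above $(1,0)$, and every $u_n$ reverses this ranking.

*Part 2.* Let an observation be regular with probability $1/20$ and *noisy* otherwise. A noisy observation has $x=(a,3-a)$, with $a$ uniform on $[1,2]$, and an independent fair sign $s$. Its prices are $(2,1)$ if $s=1$ and $(1,2)$ if $s=-1$. For two noisy observations,
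$$
x^i\succ^D x^j\iff s_i(a_i-a_j)>0,\tag{5}
$$
and the same holds for $\succsim^D$ with a weak inequality.

To verify Assumption 2, condition on two choices $x\succ^\star y$ and on whether each observation is regular. If the first is regular, $x\succ^D y$ has probability one. If the second is regular, $y\succsim^D x$ has probability zero. If both are noisy, both events have probability $1/2$. The first event is thus always at least as likely as the second. It is strictly more likely when both observations are regular, a case that has positive probability on every nonempty open rectangle.

Let $\mathcal P$ consist of $\succsim^\star$ and the preferences represented by
$$
u_h(x)=x_1+x_2+h(x_1),
$$
where $h$ is continuous and has finitely many linear pieces, with slopes in $[-1/2,1/2]\setminus\{0\}$. Lemma 3 applies to all these preferences. Each of their indifference sets is Lebesgue-null and meets the segment of noisy choices in finitely many points, so Assumption 3 holds.

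Let $q=(19/20)^2$ be the probability that two observations are both noisy. By (5), $\succsim^\star$ treats a noisy pair as a mistake when $s_i=-1$ and $a_i<a_j$. By Lemma 1, the frequency of these pairs tends to $q/4$ almost surely.

The noisy values $a_i$ are almost surely distinct. For small $c>0$, linear interpolation therefore gives an admissible $h$, depending on the sample, with $h(a_i)=c\,s_ia_i$ at every noisy observation. By (5), $u_h$ treats a noisy pair as a mistake only when $s_i=-1$, $s_j=1$, and $a_i<a_j$. Even if we count every pair involving a regular observation as a mistake, the resulting frequency tends to
$$
q/8+(1-q)<q/4,
$$
where the inequality holds because $q>8/9$. Almost surely, then, $\succsim^\star$ is not a minimizer for large $N$, and every minimizer is represented by some $u_h$.

Finally, $u^\star(2,1)=5>19/4=u^\star(1,11/4)$, whereas every admissible $h$ satisfies
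$$
u_h(1,11/4)-u_h(2,1)=3/4+h(1)-h(2)\ge1/4.\qquad∎
$$

# C Proof of Proposition 2

*Proof of Proposition 2.* Let ${\succsim^n}\in\mathcal P$ converge to the closed relation $R$. For any $x,y$, one of $(x,y)$ and $(y,x)$ belongs to infinitely many $\succsim^n$, so $R$ is complete by (C2). If $x\gg y$, then (C1) and the monotonicity of $\succsim^n$ rule out $yRx$, so $R$ is monotone. It remains to prove transitivity.

Suppose $xRy$ and $yRz$, but $(x,z)\notin R$. By (C1), there are $x^n\to x$, $z^n\to z$, and $y^n,\tilde y^n\to y$ with $x^n\succsim^n y^n$ and $\tilde y^n\succsim^n z^n$. Choose $r$ so that $x$ and $y$ are interior to $K_r$, and let $H,\varepsilon$ be the corresponding constants. Take $s>0$ so small that $\|s\mathbf 1\|<\varepsilon$, the bundle $x+s\mathbf 1$ is interior to $K_r$, and $(x+s\mathbf 1,z)\notin R$.

Put $w^n=x^n+s\mathbf 1$. Applying (C2) to a small compact neighborhood of $(x+s\mathbf 1,z)$ gives $z^n\succ^n w^n$ for large $n$. Hence
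$$
\tilde y^n\succ^n w^n\succ^n x^n\succsim^n y^n.
$$
By continuity, some $v^n$ on the segment from $y^n$ to $\tilde y^n$ satisfies $v^n\sim^n x^n$. Every bundle at distance less than $s$ from $x^n$ is strictly below $w^n$ in all coordinates, and so lies outside $P^{\succsim^n}(w^n)$. For large $n$, Definition 2 now gives
$$
s\le\delta\big(x^n,P^{\succsim^n}(w^n)\big)\le H\,\delta\big(v^n,P^{\succsim^n}(w^n)\big)\le H\,\|v^n-\tilde y^n\|.
$$
The right side tends to zero, a contradiction. ∎
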